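# Inexact subspace iteration with stored correction equations: a sharp count of the inner solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact subspace iteration for $Av=\lambda Bv$ solves a block correction equation in every outer step. Xue and Elman observed that a starting vector built from earlier equations almost meets the inner tolerance. We ask how many of these equations must be solved at all. We analyze a variant that accepts the starting vector whenever it passes the stopping test, and otherwise solves for the unexplained part of the right hand side to a fixed relative accuracy. Suppose that the wanted part of $BA^{-1}$ has smallest singular value 1, and that the numerical range of the unwanted part lies in a compact convex set inside the open unit disk. Let $g$ be the minimum of the Green function of this set on the unit circle. For any $\theta>0$ and any nondeficient starting block, error $\epsilon$ is reached with at most $(1+\theta)g^{-1}\log(1/\epsilon)+O(1)$ block solves. This requires sufficiently small tolerances and a sufficiently long storage window, none of which depends on $\epsilon$ or on the order of the matrices. The constant $g^{-1}$ is optimal. For Hermitian problems with relative gap $\gamma$, the number of solves per digit falls from order $\gamma^{-1}$ to order $\gamma^{-1/2}$. An example shows that the gain can be lost if the solver stops at the outer tolerance.

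*Keywords:* Inexact subspace iteration; Starting vector; Correction equation; Numerical range; Green function

## 1. Introduction

When a spectral transformation is applied to a large eigenvalue problem $Av=\lambda Bv$, most of the work goes into linear systems that must be solved iteratively. For inexact subspace iteration, the cost of each system is well understood. Robbé et al. [13] keep it bounded by tuning the preconditioner, and Xue and Elman [15] do so by solving a correction equation to a fixed relative tolerance; see also [16]. These analyses charge one solve to every outer iteration. With relative gap $\gamma$, this amounts to order $\gamma^{-1}$ solves per digit.

Xue and Elman also construct a starting vector by fitting the current right hand side with earlier ones [15, Section 4.2]. In their experiments, it often comes close to meeting the tolerance by itself. This raises the question studied here: *if a starting vector that meets the tolerance is simply accepted, how many solves remain?*

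The explanation in [15] assumes exact earlier solves, so it cannot answer this question. An accepted starting vector leaves an error at the level of the tolerance, and that error enters all later right hand sides. This feedback is also outside the scope of the work on projected starting vectors in [3,5,7].

We answer the question for a variant of the scheme in [15], with arbitrary block size and without assuming a Hermitian matrix. Under a numerical range condition (Assumption 2.1), we obtain three results.

1. *A global bound.* With small fixed tolerances and a long fixed window, the number of solves is governed by the Green function of the unwanted numerical range (Theorem 3.4). The method needs neither polynomial filter parameters nor a choice among Ritz values.
2. *Sharpness.* The leading constant is optimal (Proposition 4.2). Order $\gamma^{-1/2}$ solves per digit suffice for Hermitian problems, and order $\gamma^{-1/(2-\beta)}$ for polygonal numerical ranges with angles at most $\beta\pi$ (Corollary 4.1).
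3. *A limitation.* If the solver only meets the outer tolerance, every starting vector formed from earlier solutions can be rejected (Proposition 4.3).

The stored right hand sides span a block Krylov space of a perturbed matrix, so the closest work concerns Krylov methods. Beattie et al. [1] bound the distance from an invariant subspace to a restarted Krylov space with exact products and given filters. The inexact Arnoldi methods of [6,14] need their first solves at about the final accuracy. The residual Arnoldi method [8,10] permits low accuracy, and its analysis concerns one target eigenpair. For the matrix exponential, Botchev and Knizhnerman [2] use a Krylov space for as long as a residual test permits. We know of no earlier global bound at the Krylov rate for non-Hermitian block iterations with solves of fixed accuracy.

The main difficulty is that our iterates are not fixed polynomials in one matrix. They are products of different truncations of it, selected by the stopping test. We show that such products obey the same type of decay bound as powers.

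The paper is organized as follows. Section 2 gives the algorithm, the assumptions and the convergence of the outer iteration. Section 3 bounds the number of solves. Section 4 gives consequences and examples, and Section 5 concludes. Arithmetic is exact, and all norms are spectral.

## 2. Inexact subspace iteration and preliminary results

### 2.1. The iteration with stored solutions

Let $A,B\in\mathbb C^{n\times n}$ be nonsingular, with any shifts absorbed into them. We seek the $p<n$ eigenvalues of smallest magnitude. Let $\mathcal X^{(i)}$ be the range of the iterate $X^{(i)}\in\mathbb C^{n\times p}$. As in [15], its error is estimated by
$$e^{(i)}=\sin\angle(A\mathcal X^{(i)},B\mathcal X^{(i)}).$$
We choose the basis so that $C^{(i)}=BX^{(i)}$ has orthonormal columns, and require
$$\|C^{(i)}-AY^{(i)}\|\le\delta e^{(i)}.\tag{2.1}$$
This implies the inner stopping criterion of [15, Algorithm 1] in every basis.

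We store $W=[W_0,\dots,W_m]$, which has orthonormal columns, and $U=[U_0,\dots,U_m]$, with $AU\approx W$. A *reset* discards these blocks and sets $m=0$. It takes for $W_0$ an orthonormal basis of $A\mathcal X^{(i)}$, and for $U_0$ the basis of $\mathcal X^{(i)}$ with $AU_0=W_0$. No linear solve is involved.

**Algorithm 1.** Inexact subspace iteration with stored solutions.

> Given $X^{(0)}$, a window length $l\ge1$, $0<\delta<1$ and $0\le\eta\le\delta$, perform a reset.
>
> For $i=0,1,\dots$, until $e^{(i)}\le\epsilon$:
>
> 1. Choose the basis $X^{(i)}$ so that $C^{(i)}=BX^{(i)}$ has orthonormal columns.
> 2. While $\|C^{(i)}-AUW^*C^{(i)}\|>\delta e^{(i)}$, put $D=(I-WW^*)C^{(i)}$ and do the following.
>    - If $m<l$ and $\|D\|>\delta e^{(i)}/2$, perform a *solve*. Take an orthonormal basis $W_{m+1}$ of the range of $D$, find $U_{m+1}$ with $\|AU_{m+1}-W_{m+1}\|\le\eta$, and append both blocks.
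>    - Otherwise, perform a reset.
> 3. Set $X^{(i+1)}=Y^{(i)}=UW^*C^{(i)}$.

If $D$ has rank less than $p$, we take $W_{m+1}$ to span the range of $(I-WW^*)BU_m$. Section 3.2 shows that this space always contains the range of $D$.

The loop in Step 2 is finite. After a solve, $D=0$, so the next action is acceptance or a reset. After a reset, $\|D\|=e^{(i)}$, and one solve gives a residual of norm at most $\eta e^{(i)}$. A *cycle* is the part of the computation from one reset to the next.

**Remark 2.1.** Immediately after a reset, $UW^*C^{(i)}$ is the least squares solution in Phase I of [15, Section 3.3], and $D$ is the right hand side of the correction equation. Later, $UW^*C^{(i)}$ is obtained by fitting with the stored right hand sides, as in [15, (4.11)–(4.12)]. We make two substantive changes: the window is emptied instead of being shifted, and the solver treats the normalized remainder $D$ to accuracy $\eta$. If $AU$ and $BU$ are stored, an iteration without a solve or reset needs no product with $A$, $B$ or a preconditioner.

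### 2.2. Block decomposition and assumptions

Write $G=BA^{-1}$ in block Schur form,
$$G=[Q_1,Q_2]\begin{bmatrix}T_1&T_{12}\\0&T_2\end{bmatrix}[Q_1,Q_2]^*,$$
where $T_1\in\mathbb C^{p\times p}$ contains the dominant eigenvalues. Scale $B$ so that $\|T_1^{-1}\|=1$, and put $\nu=\|G\|\ge1$. This scaling does not change the subspaces generated by Algorithm 1.

We denote the numerical range by $\operatorname{NR}(\cdot)$ and the numerical radius by $w(\cdot)$. Berger's power inequality [11] states that $w(T^j)\le w(T)^j$, and hence
$$\|T^j\|\le2w(T)^j.\tag{2.2}$$

Let $\Omega$ be a compact convex set with more than one point. Let $\psi$ map $|z|>1$ conformally onto its complement, with $\psi(\infty)=\infty$. The Green function $g_\Omega$ equals $\log|\psi^{-1}|$ outside $\Omega$ and zero on $\Omega$. It is continuous and subharmonic. The level sets
$$\Omega_R=\{z:g_\Omega(z)\le\log R\},\qquad R>1,$$
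are convex and satisfy $(\Omega_R)_{R'}=\Omega_{RR'}$.

**Assumption 2.1.** There are $0<\omega\le1/4$, $R>1$ and a compact convex set $\Omega$ such that $\Omega$ contains every point within distance $\omega$ of $\operatorname{NR}(T_2)$, and
$$\Omega_R\subset\{|z|\le1-\omega\}.$$

Such parameters exist exactly when $w(T_2)<1$. The algorithm does not use $\Omega$. Fix $\gamma\in[2\omega,1/2]$ with $w(T_2)\le1-\gamma$, and define
$$\Psi=\sum_{j\ge0}T_1^{-j-1}T_{12}T_2^j,\qquad L^*=Q_1^*+\Psi Q_2^*,\qquad V=Q_2-Q_1\Psi.$$
Then $\|\Psi\|\le\nu/\omega$ by (2.2), and
$$L^*G=T_1L^*,\quad GV=VT_2,\quad L^*Q_1=I,\quad L^*V=0.$$

### 2.3. Tools to measure the error

We assume that the starting block is *nondeficient*, meaning that $L^*AX^{(0)}$ is nonsingular. Let $Z_i$ be the basis of $A\mathcal X^{(i)}$ with $L^*Z_i=I$, and write
$$Z_i=Q_1+VS_i,\qquad t^{(i)}=\|S_i\|.$$
For normal $G$, $t^{(i)}$ is the tangent of the largest angle between $A\mathcal X^{(i)}$ and the wanted invariant subspace. The corresponding basis of $B\mathcal X^{(i)}$ is
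$$\widehat C_i=GZ_iT_1^{-1}=Q_1+VT_2S_iT_1^{-1}=C^{(i)}\Gamma_i.$$
Here $\|\Gamma_i\|=\|\widehat C_i\|$ and $\Gamma_i^{-1}=L^*C^{(i)}$.

Put
$$\chi=(2+t^{(0)})\,\nu/\omega\ge8.$$
We write $a\lesssim b$ if $a\le\chi^cb$ for an absolute constant $c$. Thus $\nu$, $\omega^{-1}$, $\|L\|$ and $\|V\|$ are all $\lesssim1$. So is $R$, because the capacity of $\Omega_R$ is at least $R\omega$ and at most 1. Until the end of Section 3, we assume Assumption 2.1 and
$$\delta\le\chi^{-c_0},\qquad \eta\sqrt l\le\delta.\tag{2.3}$$
The absolute constant $c_0$ is chosen last. None of the finitely many exponents implicit in $\lesssim$ depends on it.

The next proposition adapts the convergence analysis of [13,15].

**Proposition 2.2.** *For all $i\ge s\ge0$:*

1. $t^{(i)}\le2(1-\gamma/2)^{i-s}t^{(s)}$;
2. $e^{(i)}\lesssim t^{(i)}\lesssim e^{(i)}$;
3. $\widehat C_{i+1}=BY^{(i)}\Gamma_iK_i$, *where* $\prod_{j=s}^i\|K_j\|\le2$.

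**Proof.** Assume inductively that $Z_i$ exists and $t^{(i)}\le2t^{(0)}$. Then $Z_i$, $\widehat C_i$, $\Gamma_i$ and $\Gamma_i^{-1}$ have norms $\lesssim1$. The identity
$$\widehat C_i-Z_i=V(T_2S_iT_1^{-1}-S_i)$$
gives $e^{(i)}\lesssim t^{(i)}$.

Conversely, let $D'$ be the component of $\widehat C_i$ orthogonal to $A\mathcal X^{(i)}$. Then $\|D'\|\lesssim e^{(i)}$ and $\widehat C_i-Z_i=(I-Z_iL^*)D'$. Moreover, $Q_2^*V=I$, and the inverse of $S\mapsto S-T_2ST_1^{-1}$ has norm at most $2/\gamma$ by (2.2). This proves assertion 2.

By (2.1), $AY^{(i)}\Gamma_i=\widehat C_i-E_i$ with $\|E_i\|\lesssim\delta t^{(i)}\lesssim\delta$. Therefore $I-L^*E_i$ is invertible, and
$$Z_{i+1}=(\widehat C_i-E_i)(I-L^*E_i)^{-1},\qquad
S_{i+1}=(T_2S_iT_1^{-1}-Q_2^*E_i)(I-L^*E_i)^{-1}.$$
The norm $|S|=\sup_{j\ge0}(1-\gamma)^{-j}\|T_2^jS\|$ satisfies $\|S\|\le|S|\le2\|S\|$. In this norm, for large $c_0$,
$$|S_{i+1}|\le\frac{1-\gamma+\chi^c\delta}{1-\chi^c\delta}\,|S_i|\le(1-\gamma/2)|S_i|.$$
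This closes the induction and proves assertion 1.

Finally, set $K_i=(I-L^*E_i)^{-1}T_1^{-1}$. Since $\sum_i\|L^*E_i\|\lesssim\delta\sum_it^{(i)}\lesssim\delta$, the product bound in assertion 3 holds for large $c_0$. □

## 3. Analysis of the number of inner solves

### 3.1. Products of truncated Hessenberg matrices

Decay bounds for a function of a fixed Hessenberg matrix are well known; see [12]. We need a bound that survives arbitrary truncations between successive products. The proof combines the exponential weights of Combes and Thomas [4] with the power inequality.

**Lemma 3.1.** *Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ exhaust a finite dimensional Hilbert space, and let $P_k$ be the orthogonal projector onto $\mathcal F_k$. Suppose that $H\mathcal F_k\subset\mathcal F_{k+1}$ for all $k$, and that $\operatorname{NR}(H)\subset\Omega$. Put $\phi=\max_{z\in\Omega_R}|z|$. Then, for all $j,k\ge0$ and all indices $k_1,\dots,k_j$,*
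$$\|(I-P_k)\,HP_{k_j}\cdots HP_{k_1}\,P_0\|\le2R^{-k-1}\phi^j.\tag{3.1}$$

**Proof.** With $P_{-1}=0$, define
$$J_z=\sum_{k\ge0}z^k(P_k-P_{k-1}),\qquad H_z=J_zHJ_z^{-1}.$$
For a unit vector $x$, the function $f(z)=x^*H_zx$ is a Laurent polynomial containing no power above $z^1$. On the unit circle, $J_z$ is unitary, so $f(z)\in\Omega$.

The function $g_\Omega(f(z))-\log|z|$ is subharmonic and bounded above in $|z|>1$, and it vanishes on $|z|=1$. By the maximum principle it is nonpositive. Thus $f(R)\in\Omega_R$, and $w(H_R)\le\phi$.

Let $\mathcal S$ be the lower shift of order $j+1$. It is a compression of a unitary matrix, so $w(\mathcal S\otimes H_R)\le\phi$. Put
$$\mathcal P=\operatorname{diag}(P_{k_1},\dots,P_{k_j},I),\qquad
\mathcal T=\mathcal P(\mathcal S\otimes H_R)\mathcal P.$$
Then $w(\mathcal T)\le\phi$. The lower left block of $\mathcal T^j$ is $H_RP_{k_j}\cdots H_RP_{k_1}$, which therefore has norm at most $2\phi^j$ by (2.2).

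The matrix $J_R$ commutes with every $P_k$. Since $J_RP_0=P_0$ and $\|(I-P_k)J_R^{-1}\|\le R^{-k-1}$, the bound follows. □

### 3.2. Accuracy of the starting vector

Fix a cycle that begins in outer iteration $s$. Let $W,U$ denote its final stored matrices, and let $m_*\le l$ be its number of solves. Let $\mathcal W_j$ be the range of $[W_0,\dots,W_j]$, with orthogonal projector $\Pi_j$, and set $\mathcal W_j=\mathbb C^n$ for $j>m_*$. As in the analysis of inexact Krylov methods [14], we move the solver errors into the matrix:
$$F=AU-W,\qquad\widetilde G=G(I+FW^*).$$
Then
$$\|F\|\le\eta\sqrt l,\qquad FW^*\Pi_0=0,\qquad\widetilde GW=BU.\tag{3.2}$$

We claim that
$$\widetilde G\mathcal W_j\subset\mathcal W_{j+1}\quad\text{for all }j.\tag{3.3}$$
Suppose that $m$ solves have been made and that the columns of $BU_j$ lie in $\mathcal W_{j+1}$ for $j<m$. The current iterate lies in the range of $[U_0,\dots,U_m]$. Hence the range of $D$ lies in that of $(I-\Pi_m)BU_m$. These ranges coincide if $D$ has rank $p$, and otherwise our convention uses the larger one. In both cases the columns of $BU_m$ lie in $\mathcal W_{m+1}$, which proves (3.3).

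If iteration $j$ is accepted in this cycle after $m_j$ solves, Proposition 2.2 and (3.2) give
$$\widehat C_{j+1}=\widetilde G\,\Pi_{m_j}\widehat C_jK_j.\tag{3.4}$$
The same proposition gives, for $i\ge s$,
$$\|\widehat C_i-Q_1\|+\|(I-\Pi_0)Q_1\|+\|(I-\Pi_0)C^{(i)}\|\lesssim t^{(s)},\tag{3.5}$$
because $Z_s$ spans $\mathcal W_0$.

Lemma 3.1 cannot be applied directly to (3.4), since the numerical range of $\widetilde G$ includes its dominant eigenvalues. We first show that a short initial part of the cycle captures the dominant subspace well enough to remove it. This step is a polynomial filtering argument of the kind used in [1].

**Lemma 3.2.** *There is an integer $m_0\ge1$ with $R^{m_0}\lesssim1$ such that, in every cycle with $m_*\ge m_0$,*
$$\sigma:=\|(I-\Pi_{m_0})Q_1\|\le\frac{\omega}{8\nu}.$$

**Proof.** Suppose that $|z|\le1-\omega$ and that $z$ is outside the interior of $\Omega$. Both $(z-T_1)^{-1}$ and $(z-T_2)^{-1}$ have norm at most $1/\omega$. Thus $\|(z-G)^{-1}\|\lesssim1$. By (2.3) and (3.2), also $\|(z-\widetilde G)^{-1}\|\lesssim1$.

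Let $\mathcal E$ be the spectral projector of $\widetilde G$ for its eigenvalues outside $\Omega$. These lie in $|z|>1-\omega$. The corresponding projector of $G$ is $Q_1L^*$. Integrating the difference of the resolvents over $\partial\Omega$, whose length is at most $2\pi$, gives
$$\|\mathcal E-Q_1L^*\|\lesssim\delta,\qquad\|\mathcal EZ_s-Q_1\|\lesssim\delta.$$
For large $c_0$, the projector $\mathcal E$ therefore has rank $p$, and $\mathcal EZ_s$ is a basis of its range with smallest singular value at least $1/2$.

Let $q$ be the Faber polynomial of $\Omega$ of degree $m_0$. For a convex set, it satisfies $|q(\psi(z))-z^{m_0}|\le1$ for $|z|\ge1$ [9]. Hence $|q|\le2$ on $\Omega$, and $|q(z)|\ge R^{m_0}-1$ for $|z|\ge1-\omega$.

Cauchy's formula on $\partial\Omega$ gives $\|q(\widetilde G)(I-\mathcal E)\|\lesssim1$. Applied to $1/q$ outside the circle $|z|=1-\omega$, it shows that the inverse of $q(\widetilde G)$ on the range of $\mathcal E$ has norm $\lesssim(R^{m_0}-1)^{-1}$. There is consequently a $p\times p$ matrix $\Theta$ with
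$$q(\widetilde G)\mathcal EZ_s\Theta=\mathcal EZ_s,\qquad\|\Theta\|\lesssim(R^{m_0}-1)^{-1}.$$
The columns of $q(\widetilde G)Z_s\Theta$ lie in $\mathcal W_{m_0}$ by (3.3). Thus
$$\sigma\le\|Q_1-q(\widetilde G)Z_s\Theta\|\lesssim\delta+(R^{m_0}-1)^{-1}.$$
Choose the least $m_0$ with $R^{m_0}\ge\chi^c$, for a large enough absolute $c$. Then $R^{m_0}\le R\chi^c\lesssim1$, and the assertion holds for large $c_0$. □

**Proposition 3.3.** *Suppose that, at some moment of outer iteration $i$, the cycle has performed $m$ solves. Then*
$$\|(I-\Pi_m)C^{(i)}\|\lesssim R^{-m}t^{(s)}.\tag{3.6}$$

The bound does not depend on how many iterations have been accepted without a solve.

**Proof.** For $m\le m_0$, use (3.5) and $R^{m_0}\lesssim1$. Now let $m>m_0$.

Let $\mathcal N$ be the range of $\Pi_{m_0}Q_1$, and let $P$ be the orthogonal projector onto $\mathcal N^\perp$. By Lemma 3.2, $\dim\mathcal N=p$ and
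$$\|PQ_1\|=\|I-P-Q_1Q_1^*\|=\sigma.$$
Moreover, $\sigma\lesssim t^{(s)}$ by (3.5), and $P$ commutes with $\Pi_j$ for $j\ge m_0$.

Let $H$ be the compression of $\widetilde G$ to $\mathcal N^\perp$. Every unit vector in $\mathcal N^\perp$ is within $2\sigma$ of a unit vector in the range of $Q_2$. Every point of $\operatorname{NR}(H)$ is therefore within $4\nu\sigma+\nu\|F\|\le\omega$ of $\operatorname{NR}(T_2)$. Hence $\operatorname{NR}(H)\subset\Omega$. By (3.3), Lemma 3.1 applies with
$$\mathcal F_k=P\mathcal W_{m_0+1+k},\qquad\phi\le1-\omega.$$

Let $i_0\le i$ be the iteration in which solve number $m_0+1$ is performed. For $i_0\le j<i$ we have $m_j\ge m_0+1$. Writing $\Sigma_j=P\widehat C_j$, we obtain from (3.4)
$$\Sigma_{j+1}=(H\Pi_{m_j}\Sigma_j+N_j)K_j,\qquad N_j=P\widetilde G(I-P)\widehat C_j.\tag{3.7}$$
The columns of $\Sigma_{i_0}$ lie in $\mathcal F_0$, because $C^{(i_0)}$ is captured by that solve. The columns of every $N_j$ lie in $\mathcal F_0$ by (3.3).

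All these matrices have norm $\lesssim t^{(s)}$. For $\Sigma_{i_0}$, this follows from (3.5). For $N_j$, use $GQ_1=Q_1T_1$ and (3.2) to get
$$\|P\widetilde G(I-P)\|\le2\nu\sigma+\nu\|F\|\bigl(\|(I-\Pi_0)Q_1\|+\sigma\bigr)\lesssim t^{(s)}.$$

Unroll (3.7). For each $r\ge0$, at most one term contains exactly $r$ factors of the form $H\Pi_{m_j}$. Its right factor, a product of consecutive $K_j$, has norm at most 2. Lemma 3.1 with $k=m-m_0-1$ gives
$$\|(I-\Pi_m)\Sigma_i\|\lesssim R^{-(m-m_0)}t^{(s)}\sum_{r\ge0}(1-\omega)^r\lesssim R^{-m}t^{(s)}.$$
Finally, $(I-\Pi_m)C^{(i)}=(I-\Pi_m)\Sigma_i\Gamma_i^{-1}$. □

### 3.3. The total number of solves

**Theorem 3.4.** *There is an absolute constant $c_0$ with the following property. Let Assumption 2.1 hold, let $X^{(0)}$ be nondeficient, and let $0<\theta\le1$ and $0<\epsilon<1$. Suppose that*
$$\delta\le\chi^{-c_0},\qquad\max\{R^{-l},\,\eta\sqrt l\}\le\delta^{2+2/\theta}.$$
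*Then, for any inner solver meeting the tolerance $\eta$, Algorithm 1 stops after*
$$N\le1+\frac2\gamma\log\frac1{\delta\epsilon}$$
*outer iterations, with $t^{(N)}\lesssim\epsilon$. The total number $M$ of block solves satisfies*
$$M\le\frac{1+\theta}{\log R}\,\log\frac1{\delta^3\epsilon}.\tag{3.8}$$

**Proof.** Proposition 2.2 gives termination and $t^{(N)}\lesssim\epsilon$. Assume $N\ge1$. For $i<N$, we have $e^{(i)}>\epsilon$, so for large $c_0$,
$$t^{(i)}\ge2\delta\epsilon\,t^{(0)}.\tag{3.9}$$
Together with Proposition 2.2(1), this proves the bound on $N$.

Consider a cycle beginning at $s$. If its $m$-th solve occurs in iteration $i$, then Proposition 3.3 gives
$$\delta e^{(i)}/2<\|(I-\Pi_{m-1})C^{(i)}\|\lesssim R^{-m}t^{(s)}.$$
By Proposition 2.2, for large $c_0$,
$$t^{(i')}\le\delta^{-2}R^{-m}t^{(s)}\qquad(i'\ge i).\tag{3.10}$$

Suppose next that the cycle ends with a reset in iteration $i$. There are two cases. If $\|D\|>\delta e^{(i)}/2$, the window is full, and (3.6) applies with $m=l$. Otherwise, failure of the stopping test implies
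$$\delta e^{(i)}/2<\|FW^*C^{(i)}\|\le\eta\sqrt l\,\|(I-\Pi_0)C^{(i)}\|\lesssim\eta\sqrt l\,t^{(s)}.$$
In both cases,
$$t^{(i)}\le\delta^{-2}\max\{R^{-l},\eta\sqrt l\}\,t^{(s)}\le\delta^{2/\theta}t^{(s)}.\tag{3.11}$$

Let $r$ be the number of cycles, including the last one, and put $\ell=\log(1/(\delta\epsilon))$. Multiplying (3.11) over the first $r-1$ cycles and using (3.9), we get
$$2(r-1)\log(1/\delta)\le\theta\ell.$$
Multiplying (3.10) over all cycles, with $i'=N-1$ in the last, we get
$$M\log R\le\ell+2r\log(1/\delta)\le(1+\theta)\ell+2\log(1/\delta).$$
This implies (3.8). □

## 4. Consequences and examples

### 4.1. Dependence on the gap

**Corollary 4.1.** *Let $0<\gamma\le1/2$, and let $X^{(0)}$ be nondeficient.*

1. *Suppose that $T_2$ is Hermitian and $\|T_2\|\le1-\gamma$. Assumption 2.1 holds with $\omega=\gamma/16$ and $\log R=\sqrt\gamma/2$. Thus, if $\delta\le\chi^{-c_0}$, $l\ge8\gamma^{-1/2}\log(1/\delta)$ and $\eta\sqrt l\le\delta^4$, then*
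$$M\le4\gamma^{-1/2}\log\frac1{\delta^3\epsilon}.$$
2. *Let $\Delta$ be a convex polygon inscribed in the unit circle, with interior angles at most $\beta\pi<\pi$. If $\operatorname{NR}(T_2)\subset(1-\gamma)\Delta$, then Assumption 2.1 holds with $\omega=c_1\gamma^2$ and $\log R=c_2\gamma^{1/(2-\beta)}$. The positive constants $c_1,c_2$ depend only on $\Delta$ and $\beta$. For parameters as in Theorem 3.4,*
$$M=O\Bigl(\gamma^{-1/(2-\beta)}\log\frac1{\delta\epsilon}\Bigr).$$

**Proof.** In case 1, put $\Delta=[-1,1]$. In both cases, take $R=e^a$ and $\Omega=(1-\gamma)\Delta_R$.

In case 1, choose $a=\sqrt\gamma/2$. The distance from $(1-\gamma)\Delta$ to $\partial\Omega$ is $(1-\gamma)(\cosh a-1)\ge\gamma/16$. The largest modulus in $\Omega_R$ is
$$(1-\gamma)\cosh2a\le e^{-\gamma/2}\le1-\gamma/4.$$
Apply Theorem 3.4 with $\theta=1$.

In case 2, let $\psi$ be the exterior map of $\Delta$. Near a vertex $v=\psi(z_0)$ of angle $\beta'\pi$, the Schwarz–Christoffel formula gives
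$$\psi(z_0e^\zeta)=v+b\,\zeta^{2-\beta'}(1+O(\zeta)),\qquad\operatorname{Re}\zeta\ge0,\quad b\ne0.$$
Both adjacent sides point strictly into the disk. For small $\zeta$, therefore, $|\psi(z_0e^\zeta)|>1$ is possible only if $|\zeta|=O(\operatorname{Re}\zeta)$. Away from the vertices, $|\psi|<1$ near the unit circle. It follows that the largest modulus in $\Delta_{e^{2a}}$ is $1+O(a^{2-\beta})$.

Taking $a=c_2\gamma^{1/(2-\beta)}$ with small $c_2$ puts $\Omega_R$ in $|z|\le1-\gamma/2$. By the Koebe growth theorem, the distance from $\Delta$ to $\partial\Delta_R$ is at least $\operatorname{cap}(\Delta)(R-1)^2/R$. This is bounded below by a constant times $\gamma^2$. □

**Remark 4.1.** Suppose that the preconditioned solver reduces every block residual by a fixed factor per iteration. In case 1, take the smallest admissible $l$ and $\eta=\delta^4/\sqrt l$. Each solve then takes $O(\log(1/\delta))$ inner iterations, the same order as for a correction equation in [15]. The bound on the total number of inner iterations improves by a factor of order $\gamma^{-1/2}$.

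### 4.2. Sharpness of the constant

Let $\Delta$ be a compact convex subset of the open unit disk, with more than one point, and put
$$g=\min_{|z|=1}g_\Delta(z).$$

**Proposition 4.2.** *Consider problems with $\operatorname{NR}(T_2)\subset\Delta$ and fixed bounds, at least 1, on $\nu$ and $t^{(0)}$.*

1. *For every $\theta>0$, the parameters $\delta,\eta,l$ can be chosen positive and independent of $n,p,\epsilon$ so that*
$$M\le(1+\theta)g^{-1}\log(1/\epsilon)+O(1).$$
2. *For every $m$, there is a normal problem with $p=\nu=t^{(0)}=1$ for which every nonzero vector $q(G)Z_0$, $\deg q\le m$, has error*
$$t\ge\tfrac12\sqrt{1-e^{-2g}}\;e^{-gm}.$$

*Consequently, $g^{-1}$ cannot be replaced by a smaller constant in assertion 1.*

**Proof.** For assertion 1, take $\Omega=\Delta_{e^a}$ and $R=e^{g-2a}$ with small $a>0$. Then $\Omega_R=\Delta_{e^{g-a}}$ lies in the open unit disk, so a suitable $\omega$ exists. Apply Theorem 3.4 with a smaller $\theta$.

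Assertion 2 is the classical Bernstein–Walsh obstruction. Let $\psi$ be the exterior map of $\Delta$, and choose $|\mu|=1$ with $g_\Delta(\mu)=g$. Point evaluation of $q(\psi(z))/z^m$ in the exterior Hardy space gives
$$\Bigl(\frac1{2\pi}\int_0^{2\pi}|q(\psi(e^{\mathrm i\varphi}))|^2\,d\varphi\Bigr)^{1/2}
\ge\sqrt{1-e^{-2g}}\;e^{-gm}|q(\mu)|.$$
Let $\mu_1,\dots,\mu_k$ be the images under $\psi$ of $k$ equally spaced points on the circle, rotated so that no $\mu_j$ is zero. Polynomials of degree at most $m$ form a finite dimensional space. For large $k$, therefore, the root mean square of the $q(\mu_j)$ is at least half the left side for every such $q$. Take
$$G=\operatorname{diag}(\mu,\mu_1,\dots,\mu_k),\qquad Z_0=(1,k^{-1/2},\dots,k^{-1/2})^T.$$

After $m$ exact solves, including those before resets, the vector $AX^{(i)}$ has the form $q(G)Z_0$ with $\deg q\le m$. Proposition 2.2(2) converts the lower bound on $t$ into one on $e^{(i)}$. □

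The lower bound holds for every rule that forms its iterates from $Z_0$ and $m$ exact applications of $G$. If $\Delta$ is the disk $|z|\le1-\gamma$, then $g=-\log(1-\gamma)$, which is the rate of ordinary subspace iteration. The worst-case saving therefore depends on the shape of the unwanted numerical range, and not only on the gap.

### 4.3. Stopping at the outer tolerance

Algorithm 1 makes each solve more accurate than (2.1) requires. The next example shows why this matters.

**Proposition 4.3.** *Let $0<\gamma\le1/2$ and $N+1\le(10\delta)^{-2}$. There are a normal problem with $p=\nu=1$ and $t^{(0)}\le1$, and a sequence of inexact solutions satisfying (2.1), with these properties:*

1. *$\operatorname{NR}(T_2)$ is $1-\gamma$ times an equilateral triangle inscribed in the unit circle.*
2. *For $0\le i<N$, no vector in $\operatorname{span}\{X^{(0)},\dots,X^{(i)}\}$ satisfies (2.1), and $e^{(i)}\ge\gamma(1-\gamma)^i/5$.*

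**Proof.** Put $\rho=1-\gamma$. Let $\Xi$ be the cyclic shift of order 3, and let $u=(1,0,0)^T$. Take $B=I$ and $A=G^{-1}$, where
$$G=\operatorname{diag}(1,\rho,\rho\Xi,\dots,\rho\Xi).$$
The copies of $\Xi$ are numbered $-2,\dots,N-1$.

Put $b_i=\gamma\rho^i/4$. Define $z_i$ to have leading entries $1$ and $\rho^i/4$. Its part in copy $j$ is
$$0.9\,\delta\rho^{-1}b_i\,\Xi^{i-1-j}u\quad\text{if }j<i,$$
and zero otherwise. We use the unnormalized iterates $X^{(i)}=A^{-1}z_i$ and $Y^{(i)}=X^{(i+1)}$. In this scaling, the permitted residual is $\delta d_i$, where $d_i=\operatorname{dist}(Gz_i,\operatorname{span}\{z_i\})$.

The first two coordinates give a lower bound on $d_i$, and $\|Gz_i-z_i\|$ gives an upper bound:
$$0.97\,b_i\le d_i\le(1+2.6\,\delta\sqrt{N+1})\,b_i\le1.26\,b_i.$$
Since $\|Gz_i-z_{i+1}\|=0.9\,\delta b_i$, the solutions are admissible. Since $\|Gz_i\|\le1.1$, we also have $e^{(i)}=d_i/\|Gz_i\|\ge\gamma\rho^i/5$.

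In copies $i-1$ and $i-2$, the parts of $Gz_i$ are $0.9\,\delta b_i\Xi u$ and $0.9\,\delta b_i\Xi^2u$. They are orthogonal to the corresponding parts of $z_0,\dots,z_i$. Hence
$$\operatorname{dist}(Gz_i,\operatorname{span}\{z_0,\dots,z_i\})\ge0.9\sqrt2\,\delta b_i>\delta d_i.\qquad\square$$

For sufficiently small $\delta$, this adversarial solver thus forces order $\gamma^{-1}\log(\gamma/\epsilon)$ solves, even when all earlier solutions are kept. On the same matrix, Corollary 4.1 gives $O(\gamma^{-3/5}\log(1/(\delta\epsilon)))$ solves for Algorithm 1, with any solver of accuracy $\eta$.

## 5. Conclusion

Stored correction equations can reduce the number of solves in inexact subspace iteration, in addition to the cost of each one. Under Assumption 2.1, with small fixed tolerances and a long fixed window, the solves proceed at a rate arbitrarily close to the worst-case Krylov rate. Every outer step still satisfies the usual stopping criterion.

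The analysis has limits. The exponent $c_0$ has not been optimized, and the window must contain order $\log(1/\delta)/\log R$ blocks. The short sliding windows used in [15] and the effect of rounding errors are not covered, and we report no numerical experiments.
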